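# The number of geometric terms needed for a queueing system with batch renewal input and negative arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the $GI^X/M/1$ queue with batches of size at most $b$, service rate $\mu$, Poisson negative customers of rate $\eta\ge0$ and Poisson disasters of rate $\delta\ge0$. Gupta, Kumar and Barbhuiya expressed its steady-state distributions as sums of $b$ geometric terms. We determine how far these formulae can be shortened when arbitrary complex coefficients and ratios are allowed. Let $\theta=\delta/(\mu+\eta)$ and $1\le m<b$. At arbitrary epochs, the $\ell^1$ error of the best $m$-term formula, in the worst case over all stable batch renewal inputs, is within absolute constant factors of $\min\{1,(b+\theta b^2)/m^2\}$. For a fixed small error, the worst-case number of terms is therefore of order $\sqrt b$ without disasters, and of order $b$ for every fixed $\theta>0$. At pre-arrival epochs, the worst-case error is at least $1/2$ for every $m<b$, with or without disasters.

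**Keywords:** Batch arrival, Disasters, Hankel matrix, Lower bound, Negative customers, Rational approximation

## 1 Introduction

Queues with negative arrivals go back to Gelenbe [8]. A negative customer removes one ordinary customer, and a disaster removes all of them. Yang and Chae [13] treated the $GI/M/1$ queue with these features. For batch renewal input without negative arrivals, the classical solution uses the roots of a characteristic equation (see Chaudhry and Templeton [7]). Gupta, Kumar and Barbhuiya [10] solved the model that has batch renewal input and both kinds of negative arrivals. If the maximum batch size is $b$, their characteristic equation has $b$ roots $r_j$ inside the unit circle. When these are distinct, the system-content distributions at arbitrary and pre-arrival epochs both have the form $\sum_{j=1}^b c_jr_j^n$ for $n\ge1$.

It is also observed in [10] that a single term describes the far tail. Approximations by one or several roots were examined earlier, for queueing times, by Chaudhry, Agarwal and Templeton [5, 6]. This raises the question of how many terms are needed for the whole distribution. To our knowledge, no accuracy guarantee with $o(b)$ terms that covers all inputs has been available, even for the classical $GI^X/M/1$ queue. Nor do we know of a lower bound for this problem.

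Lower bounds on the order of phase-type distributions, such as that of Aldous and Shepp [1], rely on positivity and do not cover complex terms. In systems theory, the error of approximation by exponential sums is bounded through the singular values of a Hankel operator (see Glover et al. [9], Beylkin and Monzón [4], Peller [12]). We borrow that tool, but it does not say how large the singular values of a queue can be.

In this paper we find the worst-case error at arbitrary epochs up to absolute constants, simultaneously in the number of terms, the batch size and the rates. The answer has a simple explanation. Around level $n$, about $\min\{n,(\mu+\eta)/\delta\}$ departures or more have typically occurred since the system was last empty. Their Poisson fluctuations smooth the distribution on the scale of the square root of this number, and smoothness on scale $w$ reduces the number of terms to about $b/w$. Disasters cut this smoothing short. Explicit examples show that no choice of terms does better, whether or not the ratios are characteristic roots.

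Section 2 describes the model and states the two theorems, which are proved in Section 3. Sections 4 and 5 give special cases and numerical values, and Section 6 concludes. Two analytic lemmas are proved in the Appendix.

## 2 Model description

Batches arrive according to a renewal process. The inter-arrival times have a density, finite mean $1/\lambda$ and Laplace–Stieltjes transform $A^*$. The batch sizes are independent copies of $X$, where $P(X=i)=g_i$ for $1\le i\le b$, with mean $\bar g$ and generating function $G$. A single server works at exponential rate $\mu>0$. Negative customers arrive at Poisson rate $\eta$ and remove the customer in service. Disasters arrive at Poisson rate $\delta$ and empty the system. All these ingredients are independent.

Services and negative customers together form a Poisson process of *potential departures*. We choose the time unit so that $\mu+\eta=1$. The disaster rate is then
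$$\theta=\frac{\delta}{\mu+\eta}.$$
An input $(A^*,G)$ is *stable* if $\theta>0$ or $\lambda\bar g<1$. For a stable input, let $p_n$ and $p_n^-$ be the steady-state probabilities of $n$ customers at arbitrary and pre-arrival epochs. We write $p=(p_n)_{n\ge1}$ and $p^-=(p^-_n)_{n\ge1}$, since the mass at zero follows by normalization.

For a sequence $f$, let $\|f\|=\sum_n|f_n|$ and $\hat f(z)=\sum_n f_nz^n$. The error of the best $m$-term formula is
$$e_m(f)=\inf\Big\{\sum_{n\ge1}\Big|f_n-\sum_{j=1}^m c_jr_j^n\Big|\;:\;c_j,r_j\in\mathbb C,\ |r_j|<1\Big\}.$$
Let $E_m(b,\theta)$ and $E_m^-(b,\theta)$ be the suprema of $e_m(p)$ and $e_m(p^-)$ over all stable inputs with batch sizes at most $b$. Both are at most $1$, and both vanish for $m\ge b$ (see Section 3.1).

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $\theta\ge0$ and all integers $1\le m<b$,*
$$c\min\Big\{1,\frac{b+\theta b^2}{m^2}\Big\}\le E_m(b,\theta)\le C\min\Big\{1,\frac{b+\theta b^2}{m^2}\Big\}.\tag{1}$$
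*The lower bound already holds for the class of Poisson and interrupted Poisson inputs with batch sizes in $\{1,b\}$. For $\theta>0$ we also have*
$$E_m(b,\theta)\ge\frac{\theta}{2\theta+4\sin^2(\pi\lceil m/2\rceil/b)}.\tag{2}$$

**Theorem 2.** *For all $\theta\ge0$ and all integers $1\le m<b$, we have $E_m^-(b,\theta)\ge1/2$.*

Below, $C$ denotes an absolute constant whose value may change from line to line.

## 3 The steady-state analysis

### 3.1 Generating functions and Hankel matrices

A summable sequence $f=(f_n)_{n\ge1}$ has *order at most $m$* if $f_n=\mathbf aR^{n-1}\mathbf c$ for a complex $m\times m$ matrix $R$ and vectors $\mathbf a,\mathbf c$. By Kronecker's theorem (see [12]), this is equivalent to each of the following:

- $\hat f$ is rational of degree at most $m$, the degree being the larger of the degrees of numerator and denominator;
- the Hankel matrix $\Gamma_f=(f_{i+j-1})_{i,j\ge1}$ has rank at most $m$.

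Order is subadditive. The matrix $R$ can be chosen with spectral radius below $1$, and can then be perturbed to have distinct nonzero eigenvalues. Hence $e_m(f)$ is also the distance from $f$ to the sequences of order at most $m$. In particular, our lower bounds apply to all matrix-geometric and discrete phase-type approximations of order $m$.

We first derive the form of the solution without assuming distinct roots. Let $\xi$ be a batch size minus the number of potential departures in the following inter-arrival time, with $\xi=-\infty$ if a disaster occurs in that time. The pre-arrival content obeys Lindley's recursion with step $\xi$. Its stationary law is thus that of the maximum of the associated random walk [2]:
$$\sum_{n\ge0}p_n^-z^n=\frac{D(1)}{D(z)},\qquad D=1-H.\tag{3}$$
Here $H$ generates the strict ascending ladder height. It is a polynomial of degree at most $b$ with nonnegative coefficients, $H(0)=0$ and $H(1)<1$.

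Let $H_-$ generate the weak descending ladder height. The Wiener–Hopf identity [2, Ch. VIII] reads
$$1-G(z)A^*(\theta+1-1/z)=D(z)\,(1-H_-(z)),\qquad |z|\ge1.$$
Since $|H_-(z)|<1$ for $|z|>1$, we have $D(z)=\prod_j(1-r_jz)$, where the $r_j$ are the roots, with multiplicity, of the characteristic equation of [10],
$$G(1/r)\,A^*(\theta+1-r)=1,\qquad 0<|r|<1.\tag{4}$$

Equating the rates into and out of state $n$ gives
$$v_n:=(1+\theta)p_n-p_{n+1}=\lambda\Big(\sum_i g_ip^-_{n-i}-p_n^-\Big),\qquad n\ge1,\tag{5}$$
where probabilities with negative index are zero. Write $D(z)=\sum_kD_kz^k$. By (3) and (5), $\sum_kD_kv_{n-k}=0$ for $n>b$. The same recurrence then holds for $p_n=\sum_{j\ge0}(1+\theta)^{-j-1}v_{n+j}$. Therefore
$$D\hat p\ \text{ is a polynomial of degree at most }b.\tag{6}$$
So $p$ and $p^-$ have order at most $b$.

Summing (5) from $n$ onwards gives $p_n\le\lambda P(N^-<n\le N^-+X)$, where $N^-$ is the pre-arrival content. A second summation gives
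$$1-p_0\le\lambda\bar g.\tag{7}$$

The next lemma collects standard Hankel inequalities (cf. [9, 12]). Singular values $\sigma_1\ge\sigma_2\ge\cdots$ refer to operators on $\ell^2$. For a rational function $\Psi$ with no pole on $|z|=1$, let $\Psi_+$ be the sequence of its Laurent coefficients of index $n\ge1$ on that circle.

**Lemma 1.**

(a) *For summable $f$, we have $e_m(f)\ge\sigma_{m+1}(\Gamma_f)$.*

(b) *If $f$ has order at most $m$, then $n|f_n|\le m\|f\|$ for all $n$.*

(c) *If $\Psi$ is rational of degree at most $m$ with no pole on $|z|=1$, then $\Psi_+$ has order at most $m$ and $\|\Psi_+\|\le2m\max_{|z|=1}|\Psi|$.*

*Proof.* Part (a) follows from $\sigma_1(\Gamma_f)\le\|f\|$ and the rank characterization of order.

For (b), reverse the columns of the leading $n\times n$ block of $\Gamma_f$. The resulting matrix has trace $nf_n$, rank at most $m$ and norm at most $\|f\|$.

For (c), only poles outside the unit circle, including infinity, contribute to $\Psi_+$. This bounds the order. The Hankel matrix of $\Psi_+$ is a block of the operator of multiplication by $\Psi$ on $L^2$ of the circle, so its trace norm is at most $m\max|\Psi|$. Its diagonal lists the odd coefficients and its first superdiagonal lists the even ones. Each list has absolute sum at most the trace norm. ∎

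### 3.2 The upper bound at arbitrary epochs

Sequences are extended to $\mathbb Z$ by zero, and $*$ denotes convolution. Let $\pi_s$ be the law of minus a Poisson variable of mean $s$. For real $\ell\ge1$, put $\chi_\ell(n)=\min\{n/\ell,1\}$ for $n\ge0$. The following smoothing estimate is uniform in the input.

**Lemma 2.** *For every summable sequence $k$ on $\mathbb Z$ and every $t>0$,*
$$\|k*(\chi_\ell p)\|\le\|k*\pi_t\|+2\Big(\theta+\frac1\ell\Big)\int_0^t\|k*\pi_s\|\,ds.$$

*Proof.* Let $N(s)$ be the right-continuous content process, constructed from the past of the driving processes and jointly stationary with them [3]. Let $J(s)$ be the jump of $\chi_\ell(N)$ at time $s$. A potential departure lowers $\chi_\ell(N)$ by at most $1/\ell$, and a disaster lowers it by at most $1$. Since $\chi_\ell(N)$ is bounded and stationary, its mean upward and downward variations are equal. The stationary random measure with atoms $|J(s)|$ therefore has intensity at most $2(\theta+1/\ell)$.

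Fix numbers $\epsilon_j$ with $|\epsilon_j|\le1$, and put $\phi(n)=\sum_j\epsilon_jk_{j-n}$. If $\Pi$ is Poisson with mean $s$, then
$$|\mathbb E\,\phi(n-\Pi)|\le\|k*\pi_s\|\quad\text{for every integer }n.\tag{8}$$

Let $Y(s)$ equal $N(s)$, plus the number of customers arriving in $(s,t]$, minus the number of potential departures in $(s,t]$. This process jumps only at disasters and at potential departures from an empty system. Just after either event, $\chi_\ell(N)=0$. Every jump of $\chi_\ell(N)\phi(Y)$ thus equals $J(s)\phi(Y(s-))$, and so
$$\chi_\ell(N(t))\phi(N(t))=\chi_\ell(N(0))\phi(Y(0))+\sum_{0<s\le t}J(s)\phi(Y(s-)).$$

At time $s=0$, and at each successive event epoch $s\le t$, condition on the entire batch input and on the Poisson processes up to $s$. Then $N(s)$ and $J(s)$ are known. By the strong Markov property, the argument of $\phi$ is a known integer minus a Poisson variable of mean $t-s$. Using (8) and the intensity bound, we obtain
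$$\Big|\sum_j\epsilon_j\,(k*(\chi_\ell p))_j\Big|\le\|k*\pi_t\|+2\Big(\theta+\frac1\ell\Big)\int_0^t\|k*\pi_{t-s}\|\,ds.$$
Taking the supremum over the $\epsilon_j$ completes the proof. ∎

We apply Lemma 2 to a rational filter, and then discard the poles at which the filter is very small. The two lemmas needed for this are proved in the Appendix.

**Lemma 3.** *For real $w\ge1$ and integer $d\ge1$, there is a rational function $F_{w,d}$ of degree at most $4d$, with no pole on $|z|=1$, such that:*

(a) *$|F_{w,d}(z)|\le3\cdot2^{-d}$ whenever $|z|\le2$ and $|z-1|\ge7/w$;*

(b) *the Laurent coefficient sequence $k$ of $1-F_{w,d}$ satisfies $\|k*\pi_s\|\le C\min\{1,w^4/s^2\}$ for all $s>0$.*

Letting $t\to\infty$ in Lemma 2, we obtain for this $k$, whatever the value of $d$,
$$\|k*(\chi_\ell p)\|\le Cw^2(\theta+1/\ell).\tag{9}$$

**Lemma 4.** *Let $w\ge10$, $\ell\ge1$ and $\Lambda\ge\max\{\ell/w,\log\ell,\log w\}$. Let $f=(f_n)_{n\ge1}$ satisfy $\|f\|\le1$ and $\hat f=Q/(1-H)$, where $Q$ and $H$ are polynomials of degree at most $\ell$. Suppose that $H$ has nonnegative coefficients, $H(0)=0$ and $H(1)<1$. Then there are an integer $d\ge1$ and a sequence $\tilde f$ of order at most $C\Lambda$ such that*
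$$\|(F_{w,d}\hat f)_+-\tilde f\|\le e^{-\Lambda}.$$

The lemma needs no lower bound on $1-H(1)$, so heavy traffic causes no loss.

*Proof of the upper bound in (1).* Let $10\le w\le\sqrt b$, and put
$$\ell_j=2^{-j}b,\qquad w_j=2^{-3j/4}w.$$
Let $M$ be the last index with $w_M\ge10$. Then $2^M\le b$ and $w_M<20$. Split $p=f^{(0)}+\dots+f^{(M)}+f^*$, where
$$f^{(0)}=\chi_{\ell_0}p,\qquad f^{(j)}=(\chi_{\ell_j}-\chi_{\ell_{j-1}})p\quad(j\ge1),\qquad f^*=(1-\chi_{\ell_M})p.$$
We keep $f^*$ exactly. It is supported below $\ell_M$, so its order is at most $\ell_M\le20\ell_M/w_M\le20b/w$.

For $j\ge1$, the generating function of $f^{(j)}$ is a polynomial of degree at most $2\ell_j$. That of $f^{(0)}$ differs from $\hat p$ by a polynomial of degree less than $b$. By (6), it equals $Q/D$ with $\deg Q\le2b$. Lemma 4 therefore applies to each $f^{(j)}$, with $H=0$ when $j\ge1$, and with the parameters
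$$w_j,\qquad 2\ell_j,\qquad \Lambda_j=2\ell_j/w_j+2\log b.$$

Add the resulting approximants to $f^*$. Since $b/w\ge\sqrt b$, the order of the sum is at most
$$\frac{20b}w+C\sum_{j=0}^M\Big(2^{-j/4}\frac bw+\log b\Big)\le C_1\frac bw$$
for an absolute constant $C_1\ge10$. By (9), its distance from $p$ is at most
$$\sum_{j=0}^M\Big(Cw_j^2\big(\theta+1/\ell_j\big)+b^{-2}\Big)\le Cw^2\Big(\theta+\frac1b\Big).$$

Given $m<b$, take $w=C_1b/m\ge10$. If $w\le\sqrt b$, we obtain $e_m(p)\le C(b+\theta b^2)/m^2$. Otherwise $b/m^2>C_1^{-2}$, and the trivial bound $e_m(p)\le1$ suffices. ∎

### 3.3 The lower bound at arbitrary epochs

We use three examples. The first produces the term $\theta b^2/m^2$, and the other two produce $b/m^2$.

**Example 1: frequent batches.** Let $\theta>0$, let arrivals be Poisson and let $g_b=1$. Equation (4) becomes $r^b\big(1+(\theta+1-r)/\lambda\big)=1$. Put $\omega_k=e^{2\pi ik/b}$ and $s_k=\theta+1-\omega_k$ for $0\le k<b$. As $\lambda\to\infty$, the implicit function theorem gives $b$ distinct roots inside the unit circle:
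$$r_k=\omega_k\Big(1-\frac{s_k}{b\lambda}+O(\lambda^{-2})\Big).$$
Poisson arrivals see time averages, so $p=p^-$. By (3), $p_n=\sum_kc_kr_k^n$ with
$$c_k=\frac{\prod_j(1-r_j)}{\prod_{j\ne k}(1-r_j/r_k)}\sim\frac\theta{b\lambda}.$$

Thus $\Gamma_p=\sum_kc_kr_k\,\mathbf v_k\mathbf v_k^{\mathsf T}$, where $\mathbf v_k=(r_k^{i-1})_{i\ge1}$. The squared $\ell^2$ norm of $\mathbf v_k$ is asymptotic to $b\lambda/(2\operatorname{Re}s_k)$, while the inner products of different $\mathbf v_k$ stay bounded. The normalized vectors are therefore asymptotically orthonormal, and the $b$ nonzero singular values of $\Gamma_p$ converge to
$$\frac{\theta}{2\operatorname{Re}s_k}=\frac{\theta}{2\theta+4\sin^2(\pi k/b)},\qquad 0\le k<b.$$
The $(m+1)$-th largest of these has $k=\lceil m/2\rceil$. Lemma 1(a) now proves (2).

**Example 2: rare batches.** Let arrivals be Poisson with $\lambda=1/(6b)$, and let $g_b=1$. By (7), $p_0\ge5/6$. By (5), $v_n=\lambda(p_{n-b}-p_n)$. So $v$ is a mass $\lambda p_0$ at $n=b$ plus a sequence of norm at most $2\lambda(1-p_0)$.

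The Hankel matrix of a unit mass at $b$ has $b$ singular values equal to $1$. Hence $\sigma_b(\Gamma_v)\ge\lambda/2$. The map $p\mapsto v$ has norm at most $2+\theta$ and does not increase order. It follows that
$$e_m(p)\ge\frac1{12(2+\theta)b},\qquad m<b.\tag{10}$$

**Example 3: interrupted Poisson input.** Here single customers balance the departures during short active periods. The content then lingers near $b$ after a large batch, which creates a narrow peak in the distribution.

**Lemma 5.** *There are absolute constants $c_1,c_2>0$ and an absolute integer $w_0\ge4$ with the following property. If $\theta\le1/b$ and $w$ is an integer with $w_0\le w\le\sqrt b$, then some stable interrupted Poisson input with batch sizes in $\{1,b\}$ satisfies*
$$e_m(p)\ge\frac{c_1w^2}{8b}\quad\text{for all } m\le \frac{c_2b}{w}.$$

*Proof.* A source switches from off to on at rate $\alpha=1/(8b)$, and back at rate $\gamma=w^{-2}$. While on, it emits single customers at rate $1$ and batches of size $b$ at rate $\gamma$. Every arrival leaves the source on, so this is a renewal input with independent batch sizes.

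Put $a=\alpha w^2\le1/8$. The source is on with probability at most $a$. Hence $\lambda\bar g\le a(1+\gamma b)\le1/4$, and the input is stable. Write $p_n=x_n+y_n$, where $x_n$ and $y_n$ correspond to the source being on and off. Then $\sum_{n\ge0}x_n\le a$, and (7) gives $y_0\ge1/2$. The balance equations give, for $n\ge1$,
$$(2+2\gamma+\theta)x_n=x_{n-1}+x_{n+1}+\gamma x_{n-b}+\alpha y_n,\tag{11}$$
$$(1+\alpha+\theta)y_n=y_{n+1}+\gamma x_n.\tag{12}$$
At zero they give
$$(1+2\gamma)x_0\ge x_1+\alpha y_0.\tag{13}$$

*The sequence $x$ has a peak near $b$.* Let $r\in(0,1)$ solve $r+1/r=2+2\gamma+\theta$. Since $(1-r)^2\le2\gamma+\theta\le3/w^2$, we have $1-r\le2/w$ and $r^w\ge1/16$.

Put $\Delta_n=x_n-rx_{n-1}$ for $n\ge1$. Equation (11) says that $\Delta_n/r-\Delta_{n+1}=\gamma x_{n-b}+\alpha y_n$. Hence
$$\Delta_n=\sum_{j\ge n}r^{j-n+1}(\gamma x_{j-b}+\alpha y_j)\ge0.$$
In particular $x_i\ge r^ix_0$ for $i\ge0$, and (13) yields $x_0\ge\alpha w/6$.

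Keeping only the terms with $b\le j<b+w$, we get $\Delta_n\ge w\gamma r^{3w}x_0$ for $b-w<n\le b$. For $b\le n<b+w$, it follows that
$$x_n\ge\sum_{i=b-w+1}^b r^{n-i}\Delta_i\ge r^{5w}x_0.$$
With $c_0=16^{-5}/6$, we conclude that
$$\sum_{n=b}^{b+w-1}x_n\ge c_0a.\tag{14}$$

*The sequence $y$ varies slowly.* Summing (12) gives $(\alpha+\theta)\sum_{n\ge1}y_n\le\gamma a=\alpha$. Using (12) once more, we obtain
$$\sum_{n\ge1}|y_n-y_{n+1}|\le2\alpha.\tag{15}$$

*The peak forces a large order.* Let $I_1,I_2,\dots$ be consecutive blocks of $w$ positive integers, placed so that $I_K$ starts at $b$, where $K=\lceil b/w\rceil$. Define
$$(Tf)_k=\sum_{n\in I_k}(f_n-f_{n+w}),\qquad k\ge1.$$
The map $T$ has norm at most $2$. It does not increase order, because it replaces the matrix $R$ by $R^w$.

Let $L=\lceil2/c_0\rceil$, $c_1=c_0/(8L)$ and $w_0=\lceil2/c_1\rceil$. One of the blocks $I_{K+1},\dots,I_{K+L}$ has $x$-mass at most $a/L\le c_0a/2$. Comparing this with (14), we find $k\ge K$ with $(Tx)_k\ge4c_1a$. By (15), $\|Ty\|\le2\alpha w\le c_1a$. Thus $(Tp)_k\ge3c_1a$ and $\|Tp\|\le3a$.

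Suppose that $f$ has order at most $m$ and $\|p-f\|\le c_1a$. Then $|(Tf)_k|\ge c_1a$ and $\|Tf\|\le5a$. Lemma 1(b) gives $m\ge c_1k/5\ge c_1b/(5w)$. The assertion follows with $c_2=c_1/6$. ∎

*Proof of the lower bound in (1).* If $\theta\ge1/b$, then $b+\theta b^2\le2\theta b^2$. The bound follows from (2), since $\sin(\pi\lceil m/2\rceil/b)\le\pi m/b$.

If $\theta<1/b$, put $W=\min\{\sqrt b,c_2b/m\}$. It suffices to show that $E_m(b,\theta)$ is at least an absolute constant times $W^2/b$. When $W\ge w_0$, this follows from Lemma 5 with $w=\lfloor W\rfloor$. When $W<w_0$, it follows from (10). This completes the proof of Theorem 1. ∎

### 3.4 The lower bound at pre-arrival epochs

*Proof of Theorem 2.* Let $g_b=1$ and fix $q\in(0,1)$. Let the inter-arrival time be exponential with mean $\tau$ with probability $q$, and exponential with mean $1/\tau$ otherwise. This input is stable for small $\tau$.

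As $\tau\to0$, we have $A^*(\theta+1-r)\to q$ locally uniformly in $|r|<1$. By Hurwitz's theorem, the $b$ roots of (4) converge to the $b$-th roots of $q$, so $D(z)\to1-qz^b$. By (3), $p^-$ converges in $\ell^1$ to the sequence with mass $(1-q)q^j$ at $jb$ for $j\ge1$.

The Hankel matrix of this limit is the tensor product of the rank-one matrix $\big((1-q)q^{i+j+1}\big)_{i,j\ge0}$ with the $b\times b$ reversal matrix. It has $b$ singular values equal to $q/(1+q)$. Lemma 1(a) gives $E_m^-(b,\theta)\ge q/(1+q)$ for $m<b$. Now let $q\to1$. ∎

## 4 Special cases

Let $m(\varepsilon)$ be the least $m\ge1$ with $E_m(b,\theta)\le\varepsilon$. For $0<\varepsilon<c$, Theorem 1 shows that, up to absolute constants,
$$m(\varepsilon)\asymp\min\Big\{b,\sqrt{(b+\theta b^2)/\varepsilon}\Big\}.$$

**Case 1:** Let $\delta=0$. This covers the classical $GI^X/M/1$ queue and the queue with negative customers only. Then $m(\varepsilon)\asymp\min\{b,\sqrt{b/\varepsilon}\}$. The upper bound holds for all inter-arrival distributions, all batch distributions on $\{1,\dots,b\}$ and all loads below one.

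**Case 2:** Let $\delta>0$. Disasters determine the order of $m(\varepsilon)$ once $\delta\ge(\mu+\eta)/b$, that is, once at least one disaster is expected in the time needed to clear a largest batch. If $\varepsilon<\theta/(2\theta+4)$, then (2) gives $m(\varepsilon)=b$ for every $b$. Below this tolerance, which does not depend on $b$, the general formula of [10] cannot be shortened by even one term.

**Case 3:** Let $\delta>0$, fix any inter-arrival distribution and let $g_b=1$. A batch finds the system empty with probability at least $1-A^*(\theta)$. The content then stays at $b$ for a mean time $(1-A^*(1+\theta))/(1+\theta)$. Hence
$$p_b\ge\beta:=\frac{\lambda\,(1-A^*(\theta))\,(1-A^*(1+\theta))}{1+\theta}>0,$$
where $\beta$ does not depend on $b$. Lemma 1(b) gives $e_m(p)\ge\beta/2$ for $m<\beta b/3$. With disasters, linear growth in $b$ therefore occurs for every fixed arrival process.

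## 5 Numerical observation

Table 1 evaluates the explicit bound (2) for $b=100$, $\mu=10$ and $\eta=5$. The row $\delta=2$ has the service and negative-arrival rates used in Table 1 of [10]. At these rates, for sufficiently frequent Poisson batches of size $100$, every formula with ten terms has $\ell^1$ error above $0.36$.

**Table 1:** Lower bounds on the worst-case error with $m$ terms, rounded down.

| $\delta$ | $m=10$ | $m=20$ | $m=50$ | $m=99$ |
|---|---|---|---|---|
| 0.2 | 0.107 | 0.032 | 0.006 | 0.003 |
| 2 | 0.365 | 0.205 | 0.058 | 0.031 |
| 10 | 0.465 | 0.388 | 0.200 | 0.125 |

These errors concern the whole distribution. They are compatible with the one-root tail approximation of [10], which concerns $n\to\infty$ for a fixed queue.

## 6 Concluding remarks

We have determined, up to absolute constants, the worst-case error of $m$-term geometric formulae for the $GI^X/M/1$ queue with negative arrivals. At arbitrary epochs and fixed accuracy, the $b$-term formula can be reduced to order $\sqrt b$ terms when $\delta\le(\mu+\eta)/b$, but a fixed positive disaster rate makes order $b$ necessary for small errors. At pre-arrival epochs, no reduction keeps the error below $1/2$ for all inputs.

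The approximants in the upper bound are built from the exact distribution and need not be nonnegative. We have not studied the cost of computing them, or whether phase-type distributions achieve the same order. We also leave open the exact worst-case order for Poisson input without disasters.

## 7 Appendix

**Proof of Lemma 3.** Let $B$ be the Bernstein polynomial
$$B(x)=\sum_{j=0}^d\Big(\frac{2j}d-1\Big)^+\binom djx^j(1-x)^{d-j}.$$
It satisfies $B(0)=0$, $B(1)=1$ and $0\le B'\le2$ on $[0,1]$. Define
$$u(z)=\frac{z}{z-w^2(1-z)^2},\qquad F=F_{w,d}=1-(1-B(u))^2.$$
The degree of $F$ is at most $4d$.

In the region of part (a), $|u|\le2/47<1/20$. Only indices $j>d/2$ contribute to $B$, so
$$|B(u)|\le2^d\big(|u|(1+|u|)\big)^{d/2}\le2^{-d}.$$
This proves (a).

For $z=e^{it}$ with $|t|\le\pi$, we have $u=1/(1+4w^2\sin^2(t/2))\in(0,1]$. So $F$ has no pole on the circle. From now on primes denote derivatives in $t$. We have
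$$1-u\le w^2t^2,\qquad |u'|\le\min\{2w^2|t|,\,wu\},\qquad\int_{-\pi}^\pi u^2\,dt\le C/w.$$
With $K=1-F$, it follows that
$$|F|\le4u,\qquad|F'|\le4wu,\qquad|K|\le4w^4t^4,\qquad|K'|\le16w^4|t|^3.$$

We use the Carlson–Beurling inequality. If $\varphi(t)=\sum_na_ne^{int}$ is smooth, $L\ge1$ and $x$ is real, then
$$\|a\|^2\le CL\int_{-\pi}^\pi\big(|\varphi|^2+L^{-2}|\varphi'-ix\varphi|^2\big)\,dt.\tag{16}$$
This follows from the Cauchy–Schwarz inequality with weights $1+(n-x)^2/L^2$ and Parseval's identity.

Taking $\varphi=F$, $L=w$ and $x=0$ gives $\|k\|\le C$. Hence $\|k*\pi_s\|\le C$ for all $s$.

For $s\ge w^2$, take $\varphi=K\exp(s(e^{-it}-1))$, $L=\sqrt s$ and $x=-s$. Then
$$\varphi'+is\varphi=\big(K'+is(1-e^{-it})K\big)\exp(s(e^{-it}-1)),$$
and (16) yields
$$\|k*\pi_s\|^2\le Cw^8\sqrt s\int_{\mathbb R}\Big(t^8+\frac{t^6}s+st^{10}\Big)e^{-4st^2/\pi^2}\,dt\le\frac{Cw^8}{s^4}.$$
This proves (b). ∎

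**Proof of Lemma 4.** We first find an annulus around $z=1$ on which $1-H$ is not too small. This is the classical minimum-modulus argument (see Levin [11, Ch. I]).

Put $z=1+(\zeta-1)/w$ and $h(\zeta)=1-H(z)$. Both $1-H$ and $Q$ are bounded by $2$ on $|z|=1$, and hence by $2\max\{1,|z|\}^\ell$ everywhere. Therefore
$$|h|,\ |Q|\le e^{40\Lambda}\qquad\text{for }|\zeta|\le40.$$
Since $H(x)\le x$ on $[0,1]$, we also have $h(0)\ge1/w\ge e^{-\Lambda}$. By Jensen's formula, the zeros $a_1,\dots,a_\kappa$ of $h$ in $|\zeta|\le20$, listed with multiplicity, number $\kappa\le C\Lambda$.

Let $h_1=h/\prod_i(\zeta-a_i)$. The maximum principle gives $|h_1|\le e^{40\Lambda}$ on $|\zeta|\le40$. Also $|h_1(0)|\ge20^{-\kappa}e^{-\Lambda}$. Harnack's inequality, applied to $40\Lambda-\log|h_1|$ in $|\zeta|<20$, gives $|h_1|\ge e^{-C\Lambda}$ on $|\zeta|\le10$.

By Chebyshev's bound for monic polynomials, some $\rho\in[9,10]$ satisfies $\prod_i\big|\rho-|a_i|\big|\ge4^{-\kappa}$. Thus $|h|\ge e^{-C\Lambda}$ on $|\zeta|=\rho$. Cauchy's estimate gives $|h'|\le e^{40\Lambda}$ on $|\zeta|\le11$. After enlarging $C$, we therefore have $|h|\ge e^{-C\Lambda}$ on the annulus
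$$\mathcal A=\{\rho-\tau\le|\zeta|\le\rho+\tau\},\qquad\tau=e^{-C\Lambda}\le1.$$

Now let $\Psi=F_{w,d}\hat f$. None of the constants below depends on $d$. On $\mathcal A$ we have $|z|\le2$ and $|z-1|\ge7/w$. Lemma 3(a) then gives $|\Psi|\le2^{-d}e^{C\Lambda}$ on $\mathcal A$.

Let $S$ be the sum of the principal parts of $\Psi$ at its poles in $|\zeta|<\rho$. Its degree is at most $4d+\kappa$, and it has no pole on $|z|=1$. The identity $\Psi=(\Psi-S)+S$ is the Laurent decomposition of $\Psi$ on $\mathcal A$. Cauchy's formula on the outer and inner boundary circles, which costs a factor of at most $11/\tau$, gives respectively
$$|\Psi-S|\le2^{-d}e^{C\Lambda}\quad(|\zeta|\le\rho),\qquad\qquad|S|\le2^{-d}e^{C\Lambda}\quad(|\zeta|\ge\rho).$$

On the part of $|z|=1$ where $|\zeta|\ge\rho$, we also have $|\Psi|\le|F_{w,d}|\le3\cdot2^{-d}$. Hence $|\Psi-S|\le2^{-d}e^{C\Lambda}$ on the whole unit circle. The degree of $\Psi-S$ is at most $4d+\ell$, so Lemma 1(c) gives
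$$\|\Psi_+-S_+\|\le2(4d+\ell)\,2^{-d}e^{C\Lambda}.$$

Since $\ell\le e^\Lambda$, the right side is at most $e^{-\Lambda}$ when $d=\lceil C'\Lambda\rceil$ for a sufficiently large absolute constant $C'$. The sequence $\tilde f=S_+$ then has order at most $4d+\kappa\le C\Lambda$. ∎
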